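\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathsf M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\Sym}{Sym}

\title{Sharp Phase Transitions at Every Level of the Complex Sum-of-Squares Hierarchy for Gaussian Quadratic Equations}
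\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ellipsoid fitting theorem locates the phase transition of the basic semidefinite relaxation of a random quadratic system. For equations with Gaussian coefficients, we prove that a sharp transition occurs at every fixed level of the complex (Hermitian) sum-of-squares hierarchy. Consider $m$ equations $z^*A_iz=0$ on the unit sphere of $\C^d$, with independent GUE matrices $A_i$. For each $k$ there is a constant $\gamma_k$ such that, for fixed $\eps>0$ and with high probability,
\begin{enumerate}
\item for $m\le(\gamma_k-\eps)d^2$, the level-$k$ relaxation is exactly feasible;
\item for $m\ge(\gamma_k+\eps)d^2$, it is refuted by a certificate whose entries are polynomials of bounded degree in the input.
\end{enumerate}
We characterize $\gamma_k$ by a problem that does not involve $d$. We also show that $c/k\le\gamma_k<1/\lambda_k$, where $c>0$ is absolute and $\lambda_k\sim4k$ is the largest zero of the $k$-th Laguerre polynomial.
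\end{abstract}

\tableofcontents

\section{Introduction}

How many random quadratic equations must a semidefinite relaxation see before it can tell that they have no common solution? Ellipsoid fitting is the best understood case of this question. Points $v_1,\dots,v_m\in\mathbb R^d$ lie on a centered, possibly degenerate, ellipsoid exactly when the degree-two sum-of-squares (SoS) relaxation of the system $\ip{v_i}{x}^2=1$ is feasible. For Gaussian points, Saunderson, Chandrasekaran, Parrilo and Willsky \cite{SCPW12} predicted a sharp transition at $m\sim d^2/4$. This was proved by de la Cerda, Potechin, Tulsiani and Xu \cite{CPTX26}, and independently in \cite{MW26,KS26}. The same constant governs equations with independent Gaussian coefficients, where the transition occurs at half the dimension of the space of matrices \cite{Gor88,ALMT14}.

Degree two is the first level of a hierarchy, and much of the recent interest in ellipsoid fitting came from the higher levels. There the known results are coarser. Ghosh, Jeronimo, Jones, Potechin and Rajendran \cite{GJJPR20} showed that the system above survives every constant degree when $m\le d^{3/2-\eps}$. For generic real quadratic equations, Hsieh and Kothari \cite{HK22} gave degree-$D$ refutations from $O(d^2/D)$ equations. They supported this tradeoff with a lower bound for low-degree polynomials and an SoS lower bound at degree four. Sharp constants for random semidefinite programs, such as those of \cite{CPTX26,PX26}, concern the first level. We know of no earlier result giving a sharp transition at all levels of an SoS hierarchy for a random polynomial system.

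Higher levels are difficult even for Gaussian coefficients. At level one the constraints cut out a uniformly random subspace, so Gaussian comparison applies. At level $k$ each equation is multiplied by about $d^{2k-2}$ monomials. The resulting constraints are linearly dependent and share their randomness.

\paragraph{Our Results}
Let $A_1,\dots,A_m$ be independent $d\times d$ matrices from the Gaussian unitary ensemble (GUE), with entries of variance one. We study the system
\begin{equation}\label{eq:system}
z^*A_iz=0\quad(i\in[m]),\qquad z\in\C^d,\quad\|z\|=1,
\end{equation}
in the complex SoS hierarchy \cite{DP09,JM18}. Let $\pi$ be the orthogonal projection of $(\C^d)^{\otimes k}$ onto $\Sym^k(\C^d)$.

\begin{definition}[Solutions and Certificates]
A \emph{level-$k$ solution} is a matrix $\Lambda\succeq0$ on $(\C^d)^{\otimes k}$ with $\Lambda=\pi\Lambda\pi$, $\Tr\Lambda=1$, and
\[
\Tr\big(\Lambda\,(A_i\otimes Y)\big)=0\quad\text{for all $i$ and all matrices $Y$ on }(\C^d)^{\otimes(k-1)}.
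\]
A \emph{level-$k$ certificate} is a matrix $Z=\pi\big(\sum_iA_i\otimes Y_i\big)\pi$, with all $Y_i$ Hermitian, that is positive definite on $\Sym^k(\C^d)$.
\end{definition}

A root $z$ of \eqref{eq:system} gives the solution $(zz^*)^{\otimes k}$. A certificate expresses $c\|z\|^{2k}+\sum_j|p_j(z)|^2$, with $c>0$ and $p_j$ holomorphic of degree $k$, as a polynomial combination of the equations. By convex separation, exactly one of the two objects exists. Level one asks for a positive semidefinite matrix under $m$ linear constraints, and is the complex Gaussian counterpart of ellipsoid fitting.

The constant $\gamma_k$ in the following theorems is specified in Definition~\ref{def:state}.

\begin{theorem}[Feasibility below the threshold]\label{thm:positive}
Fix $k\ge1$ and $\eps>0$. If $m\le(\gamma_k-\eps)d^2$, then with probability $1-o_d(1)$ the system \eqref{eq:system} has a level-$k$ solution.
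\end{theorem}

\begin{theorem}[Refutation above the threshold]\label{thm:negative}
Fix $k\ge1$ and $\eps>0$. If $m\ge(\gamma_k+\eps)d^2$, then with probability $1-o_d(1)$ the system \eqref{eq:system} has a level-$k$ certificate. The entries of the $Y_i$ can be taken to be deterministic polynomials in the entries of $A_1,\dots,A_m$, of degree bounded in terms of $k$ and $\eps$.
\end{theorem}

\begin{theorem}[Location of the threshold]\label{thm:location}
Let $\lambda_k$ be the largest zero of the Laguerre polynomial of degree $k$, and put $\theta_k=1/\lambda_k$. There is an absolute constant $c>0$ such that, for every $k\ge1$,
\[
\frac ck\le\gamma_k<\theta_k\le\frac1k .
\]
\end{theorem}

Thus, for fixed small $\gamma$, the first level that refutes $\gamma d^2$ equations is $\Theta(1/\gamma)$, with no logarithmic loss. Theorem~\ref{thm:negative} also shows that one eigenvalue computation on a matrix of bounded-degree polynomials reaches the exact threshold of the semidefinite program. For this problem, it is a sharp form of the comparison between SoS and spectral algorithms initiated in \cite{HKPRSS17}.

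The number $\theta_k$ is the prediction of dimension counting. For $m=\gamma d^2$, inclusion--exclusion over the Koszul relations predicts that the constraints leave a fraction
\begin{equation}\label{eq:mu}
\mu_k(\gamma)=\sum_{j=0}^k(-\gamma)^j\,j!\binom kj^2
\end{equation}
of the dimensions free. The zeros of $\mu_k$ are the reciprocals of the Laguerre zeros, so the first one is $\theta_k$. At level one, $\theta_1=1$ and $\gamma_1=1/2$ by \cite{ALMT14}; this is the factor two familiar from ellipsoid fitting. Theorem~\ref{thm:location} shows that positivity lowers the threshold at every level.

\begin{remark}[Scope]
The coefficients are Gaussian, and the squares in a certificate are those of holomorphic polynomials. The real SoS hierarchy in $2d$ variables allows more squares. Our refutations are valid for it, but our solutions need not be. We do not prove a sharp transition for that hierarchy or for rank-one coefficients. In both settings there are shapes for which the main norm estimate, Lemma~\ref{lem:triple}, fails. We have no closed formula for $\gamma_k$ when $k\ge2$.
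\end{remark}

\paragraph{Related Techniques}
Our starting point is the observation of \cite{PX26,CPTX26} that optimal witnesses at level one can be assembled from graph matrices that become free in the limit. We use unitarily invariant graph matrices, in the spirit of \cite{KMW24}. Our norm bound is an inequality of Haagerup type \cite{Haa79,Boz99}; see \cite{BKNPW26,XFQT26} for other recent approaches to such norms. The correction step uses the counting argument behind the algorithmic local lemma \cite{MT10,KSz11}. The bounded-width construction in Section~\ref{sec:constant} is inspired by \cite{Gri01,Sch08}.

\paragraph{Roadmap}
Section~\ref{sec:overview} outlines the argument. Section~\ref{sec:graph} develops the graph matrices and their limit. Section~\ref{sec:refutation} defines $\gamma_k$ and proves Theorem~\ref{thm:negative}. Section~\ref{sec:correction} corrects approximate solutions of the linear constraints to exact ones. Section~\ref{sec:constant} proves Theorem~\ref{thm:location}, and Section~\ref{sec:feasible} proves Theorem~\ref{thm:positive}.

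\paragraph{Notation.}
Adding equations can only destroy solutions, so we take $m=\lfloor\gamma d^2\rfloor$ with $\gamma>0$ fixed. Constants may depend on $k$ and $\gamma$ unless they are called absolute. Inner products are conjugate-linear in the first argument. We write $\spn\cdot$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For random tensors, $\ip XY=d^{-k}\E\ip XY_F$ and $\|X\|_2^2=\ip XX$.

\section{Technical Overview}\label{sec:overview}

The proof in \cite{CPTX26} builds a primal and a dual witness and checks that their ranges meet. We identify the limiting problem that all witnesses solve, and use duality to show that no gap remains.

\paragraph{A Problem without a Dimension}
Graph matrices on $(\C^d)^{\otimes k}$ have a limiting multiplication rule, which defines an algebra $\cA$ with a trace. Testing a positive matrix against all graph matrices gives a function $\varphi$ on shapes. A norm bound forces $\varphi$ to grow subexponentially with the size of the shape. The linear constraints become the rule
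\[
\varphi(s_E\alpha)=-\sqrt\gamma\,\varphi(\alpha),
\]
where $s_E$ adds two vertices to a shape. The operation $s_E$ is the analogue of the vertical concatenation in \cite{CPTX26}. We define $\gamma_k$ as the supremum of the $\gamma$ for which this rule is compatible with positivity and subexponential growth.

\paragraph{Above the Threshold}
If no such $\varphi$ exists, the Hahn--Banach theorem gives a finite identity in $\cA$ that rules it out. Evaluating this identity on $A_1,\dots,A_m$ gives a certificate.

\paragraph{Below the Threshold}
Suppose that certificates exist for some $\gamma<\gamma_k$ along a sequence of dimensions. They are positive matrices, so they have a limit $\psi$. The slack in $\gamma$ provides a solution of the limiting problem of the form $T_\rho\varphi$, where $T_\rho$ is a noise operator and $\rho<1$. We show that $\ip{T_\rho\varphi}{\psi}$ is both zero and strictly positive.

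Strict positivity follows from the subharmonicity of a determinant. The vanishing takes more work, because the multipliers $Y_i$ of an unknown certificate may be arbitrarily large. We therefore correct $T_\rho\varphi$ to a matrix that satisfies the constraints exactly, at a small cost in spectral norm. This needs a spectral gap for the constraint map, which takes the place of the Marchenko--Pastur edge in \cite{CPTX26}. The gap holds for all $\gamma<\theta_k$, and $\gamma_k<\theta_k$.

\section{Graph Matrices and Their Limit}\label{sec:graph}

\subsection{Shapes}

\begin{definition}[Shape]
Fix a finite set of \emph{ports}. Each is a left port, a right port or a label port, and there are equally many left and right ports. A \emph{shape} $\alpha$ of size $|\alpha|=n$ has vertices $1,\dots,n$ and two kinds of edges.
\begin{enumerate}
\item \emph{Solid} edges are directed. One leaves each vertex and each left port. One enters each vertex and each right port.
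\item \emph{Dashed} edges form a perfect matching of the vertices and label ports.
\end{enumerate}
The solid edges form cycles and paths. The paths run from left ports to right ports and are called \emph{lines}. A connected component with no port is \emph{floating}, and $\fl(\alpha)$ counts these components. The shape is \emph{rooted} if $\fl(\alpha)=0$.
\end{definition}

Assign an index in $[d]$ to each solid edge and an index in $[m]$ to each dashed edge. A vertex $v$ then has an entering index $a(v)$, a leaving index $b(v)$ and a dashed index $i(v)$. If $\alpha$ has $s$ solid and $t$ dashed edges, define a tensor with one index per port by
\[
\M_\alpha=d^{k/2}\,d^{-s/2}m^{-t/2}\sum\ {:}\prod_vA_{i(v)}[a(v),b(v)]{:}\ .
\]
The sum runs over the assignments that agree with the indices at the ports. The colons denote the Wick product, that is, the projection onto Hermite degree $n$.

A \emph{matrix shape} has $k$ left ports, $k$ right ports and no label ports. Then $\M_\alpha$ is a matrix on $(\C^d)^{\otimes k}$. Matrix shapes of size zero are permutations, and $\M_{\id}=I$. The concatenation $\alpha\beta$ joins the right ports of $\alpha$ to the left ports of $\beta$. The shape $\alpha^*$ reverses all solid edges and exchanges left and right, so that $\M_{\alpha^*}=\M_\alpha^*$.

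A \emph{coefficient vector} is a function $f$ on shapes with given ports that is invariant under renumbering the vertices. Set
\[
\M(f)=\sum_\alpha\frac{f(\alpha)}{|\alpha|!}\M_\alpha,\qquad
\|f\|^2=\sum_\alpha\frac{|f(\alpha)|^2}{|\alpha|!}.
\]
Let $f_n$ be the part of $f$ of size $n$. For matrix shapes let $f^*(\alpha)=\overline{f(\alpha^*)}$. Let $e_\alpha$ equal $|\mathrm{Aut}\,\alpha|$ on the isomorphism class of $\alpha$ and zero elsewhere. Then $\M(e_\alpha)=\M_\alpha$ and $\|e_\alpha\|^2=|\mathrm{Aut}\,\alpha|$. Automorphisms fix the ports, so a rooted shape has only the trivial one. By Wick's formula, products and contractions of the tensors $\M_\alpha$ are linear combinations of such tensors.

We will need shapes whose size grows with $d$. Put
\[
L=\lceil\log^4d\rceil,\qquad R=L^B,\qquad\|f\|_R=\|R^{\fl}f\|,
\]
where $B=B(k)$ is fixed in the proof of Corollary~\ref{cor:norm}.

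\begin{lemma}[Near Orthogonality]\label{lem:gram}
We have $\ip{\M(f)}{\M(g)}=\ip f{Gg}$ for an operator $G$ that preserves size. On sizes at most $L$, the operator $G-1$ has norm at most $d^{-1+o(1)}$ for both $\|\cdot\|$ and $\|\cdot\|_R$.
\end{lemma}

\begin{proof}
Different sizes have different Hermite degrees. For shapes $\alpha,\beta$ of equal size, superimpose their edges to get alternating cycles. By Wick's formula, $G(\alpha,\beta)$ is a product over these cycles. A cycle with $2r$ edges contributes $d^{1-r}$ if it is solid and $m^{1-r}$ if it is dashed.

A \emph{switching} reconnects the four ends of two edges of the same kind. We have $G(\alpha,\alpha)=1$, and $G(\alpha,\beta)\le d^{-s}$ if $s$ switchings are needed to turn $\alpha$ into $\beta$. There are at most $O(L^2)^s$ such $\beta$, and $|\fl(\alpha)-\fl(\beta)|\le2s$. The Schur test bounds both norms by $\sum_{s\ge1}O(L^2R^2/d)^s$.
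\end{proof}

\subsection{Norm Bounds for Linear Combinations}

For coefficient vectors on matrix shapes, define
\[
\Theta(f,g,h)=\frac1{k!}\sum_{\xi,\eta,\zeta}
\frac{f(\xi\eta)\,g(\eta^*\zeta)\,h(\zeta^*\xi^*)}{|\xi|!\,|\eta|!\,|\zeta|!},
\qquad K(n)=\sqrt{k!}\,(n+1)^{3k/2}.
\]

\begin{lemma}[Triple Products]\label{lem:triple}
There is $C=C(k)$ such that the following holds for large $d$. Let $f,g,h$ be unit coefficient vectors on matrix shapes of size at most $L$. Suppose $f$ is supported on shapes of size $n$ with exactly $p$ floating components. Put $\Phi=d^{-k}\E\Tr(\M(f)\M(g)\M(h))$. Then $|\Phi|\le L^{C(p+1)}$. If $p=0$, then
\[
|\Phi-\Theta(f,g,h)|\le d^{-1/2}L^C
\qquad\text{and}\qquad|\Theta(f,g,h)|\le K(n).
\]
\end{lemma}

\begin{proof}
\emph{Expansion into loops.} Let $\alpha,\beta,\omega$ be shapes from the three factors. Wick's formula pairs each vertex with a vertex of another shape. This gives three groups: $I$ is shared by $\omega$ and $\alpha$, $J$ by $\alpha$ and $\beta$, and $N$ by $\beta$ and $\omega$. Each group also contains the $k$ ports that the two shapes share in the trace. If the groups have $a,b,c$ vertices, there are $|\alpha|!|\beta|!|\omega|!/(a!b!c!)$ pairings. We may therefore fix the three groups and give each triple of shapes on them the weight $1/(a!b!c!)$.

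The edges of the three shapes join into closed loops. The solid loops are consistently directed, because $\E A[a,b]A[a',b']=\mathbf 1_{a=b'}\mathbf 1_{b=a'}$. A loop of length $l$ contributes $d^{1-l/2}$ or $m^{1-l/2}$, and there is an overall factor $d^{k/2}$. With $X=\sum_{\text{loops}}(l-2)$, the product of these factors is at most $d^{(k-X)/2}$.

\emph{The excess $X$ is at least $k$.} Each shape has $k$ lines. So the net number of solid edges from $I$ to $J$ is $k$, and the same holds from $J$ to $N$ and from $N$ to $I$. The winding numbers $w$ of the solid loops around $I,J,N$ thus add up to $k$. Each such loop has $l\ge\max(2,3|w|)$, and hence $l-2\ge|w|$. It follows that $X\ge k$. Equality holds exactly when there are $k$ solid triangles of winding number one and all other loops have length two.

\emph{Terms with a given excess.} Call a loop long if $l\ge3$. The long loops have at most $3X$ edges in total. Fix $a,b,c$ and these edges, which can be done in $L^{O(X)}$ ways. The remaining loops form three matchings $\nu_I,\nu_J,\nu_N$, one inside each group. The pair $(\nu_I,\nu_J)$ determines $\alpha$ injectively, and similarly for $\beta$ and $\omega$. We apply the inequality
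\begin{equation}\label{eq:CS}
|\Tr(UVW)|\le\|U\|_F\|V\|_F\|W\|_F
\end{equation}
to the sum over the three matchings. The square of the first factor is
\[
\frac1{a!\,b!}\sum_{\nu_I,\nu_J}|f(\alpha)|^2 .
\]
By invariance under renumbering, this is at most $\|f\|^2$ times the largest number of ways in which the vertices of one shape can be split between its two groups. The same is true for $g$ and $h$.

Only splits with at most $3X$ crossing edges occur. Moreover, a floating component of $\beta$ that lies in $J$ and has no edge on a long loop is also a floating component of $\alpha$. So at most $p+3X$ floating components of $\beta$ lie in $J$. Likewise, at most $p+3X$ floating components of $\omega$ lie in $I$. A split is determined by its crossing edges and the side of one vertex in each floating component. Hence there are $L^{O(X+p)}$ possible splits for each shape.

The terms of excess $X$ therefore total at most $d^{(k-X)/2}L^{O(X+p)}$. Summing over $X\ge k$ proves the first bound. For $p=0$, the terms with $X>k$ total at most $d^{-1/2}L^C$.

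\emph{The main term.} Suppose $X=k$. Number the triangles in one of $k!$ ways and cut their edges. This writes $\alpha=\xi\eta$, $\beta=\eta^*\zeta$ and $\omega=\zeta^*\xi^*$, and each triple $(\xi,\eta,\zeta)$ arises once. So these terms sum to $\Theta(f,g,h)$.

If $p=0$, then $\xi$ and $\eta$ are rooted and have size at most $n$. A shape has at most $k!(n+1)^k$ factorizations in which a specified factor, left or right, is rooted and of size at most $n$. Indeed, such a factorization is determined by where each line is cut and by the numbering of the cuts. Now \eqref{eq:CS} gives
\[
|\Theta(f,g,h)|\le\frac1{k!}\big(k!(n+1)^k\big)^{3/2}=K(n).\qedhere
\]
\end{proof}

\begin{corollary}[Spectral Norm Bound]\label{cor:norm}
Let $f$ be supported on matrix shapes of size at most $3\log^2d$, and put $S=\sum_nK(n)\|f_n\|_R$. For large $d$, uniformly in $f$,
\[
\E\spn{\M(f)}\le4S\qquad\text{and}\qquad\Pr\big[\spn{\M(f)}>4S\big]=o_d(1).
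\]
\end{corollary}

\begin{proof}
Take $B=2C+1$, so that $L^{C(p+1)}R^{-p}\le L^{-p}$ for $p\ge1$. Split $f$ by size and by number of floating components. Lemmas~\ref{lem:gram} and~\ref{lem:triple} give
\begin{equation}\label{eq:mult}
\|\M(f)\M(g)\|_2\le2S\,\|\M(g)\|_2
\end{equation}
whenever the sizes in $f$ and $g$ add up to at most $L$. The same bound holds for $f^*$. Let $q=\lceil k\log d\rceil$. Starting from the identity, apply \eqref{eq:mult} $q$ times, alternating between $f$ and $f^*$. This gives $\E\Tr(\M(f)^*\M(f))^q\le d^k(2S)^{2q}$. Jensen's and Markov's inequalities finish the proof.
\end{proof}

\subsection{The Limit Algebra}

Let $\cA$ be the space of finitely supported coefficient vectors on rooted matrix shapes. From now on we identify isomorphic shapes. Define
\begin{equation}\label{eq:product}
e_\alpha e_\beta=\frac1{k!}\sum_{\alpha=\xi\eta,\ \beta=\eta^*\zeta}e_{\xi\zeta},
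\qquad\tau(f)=f(\id).
\end{equation}
Then $\ip h{fg}=\Theta(f,g,h^*)$. For fixed $f,g\in\cA$, Lemmas~\ref{lem:gram} and~\ref{lem:triple} show that $\M(f)\M(g)-\M(fg)$ has a coefficient vector of bounded size and of norm at most $d^{-1/2+o(1)}$. By Corollary~\ref{cor:norm},
\begin{equation}\label{eq:approx}
\E\spn{\M(f)\M(g)-\M(fg)}\to0 .
\end{equation}
The convergence also holds in $\|\cdot\|_2$, and $d^{-k}\E\Tr\M(f)\to\tau(f)$. Together with \eqref{eq:mult}, this shows that $\cA$ is an associative $*$-algebra and that $\tau$ is a trace with $\tau(f^*g)=\ip fg$.

By Lemma~\ref{lem:triple}, left multiplication is bounded on the Hilbert space completion of $\cA$. It generates a von Neumann algebra $\cM$ on which $\tau$ is a faithful trace, and
\begin{equation}\label{eq:haagerup}
\|f_n\|_{\cM}\le K(n)\|f_n\|.
\end{equation}
We also write $\pi$ for the projection $\frac1{k!}\sum_\sigma e_\sigma\in\cA$, where $\sigma$ runs over permutations. Then $\M(\pi f\pi)=\pi\M(f)\pi$ exactly.

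The \emph{noise operator} is $(T_\rho f)(\alpha)=\rho^{|\alpha|}f(\alpha)$.

\begin{lemma}[Noise Preserves Positivity]\label{lem:noise}
For fixed $f\in\cA$ and $\rho\in[0,1]$, the matrix $\M(T_\rho(f^*f))$ is positive semidefinite up to an error of expected spectral norm $o_d(1)$.
\end{lemma}

\begin{proof}
By Mehler's formula, $\M(T_\rho g)$ is the average of $\M(g)$ evaluated at $\rho A+\sqrt{1-\rho^2}A'$, over an independent copy $A'$ of the input. Apply \eqref{eq:approx} to $f^*$ and $f$.
\end{proof}

\section{Refutation above the Threshold}\label{sec:refutation}

\subsection{The Constraints in Terms of Shapes}

A \emph{pair} $E=(a,b)\in[k]^2$ names the left port $a$ and the right port $b$. Two pairs are \emph{disjoint} if they share no port. Let $F$ be a set of mutually disjoint pairs. Starting from the ports of a matrix shape, replace the two ports of each $E\in F$ by one label port. Let $V_F$ be the space of tensors with these ports, and let $\cH_F$ be the corresponding Hilbert space of coefficient vectors.

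For $E\in F$, define $\delta_E:V_F\to V_{F\setminus\{E\}}$ by
\[
(\delta_EY)[p,q,\dots]=\frac1d\sum_{i=1}^mA_i[p,q]\,Y[i,\dots],
\]
where $p,q$ are the indices at the two ports of $E$. The \emph{constraint map} is
\[
\delta=\sum_E\delta_E:\ \bigoplus_EV_{\{E\}}\to V_\emptyset .
\]
Permutations of the left or right ports permute the pairs. Consequently every certificate lies in the image of $\delta$, and every $\pi(\delta Y)\pi$ has the form $\pi(\sum_iA_i\otimes Y_i)\pi$ with $Y_i$ linear in $Y$.

Two operations on shapes describe $\delta_E$.
\begin{enumerate}
\item $\ell_E$ turns the label port $E$ into a vertex, and adds a line through this vertex from left port $a$ to right port $b$.
\item $r_E$ merges left port $a$ and right port $b$ into a vertex, and joins it by a dashed edge to a new label port $E$.
\end{enumerate}
Both are injective and leave the floating components unchanged. They therefore induce isometries of coefficient spaces that commute with $R^{\fl}$. Put
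\[
s_E=\ell_Er_E,\qquad\partial_E=\ell_E+\sqrt\gamma\,r_E^*.
\]
These definitions also make sense when there is a fixed set of additional \emph{spectator} ports, which no operation touches.

\begin{lemma}[Limit of the Constraint Map]\label{lem:transfer}
Allow any fixed set of spectator ports. On sizes less than $L$, the maps $\delta_E$ and $\delta_E^*$ act on coefficient vectors by operators that change size by $\pm1$. In the operator norm for $\|\cdot\|_R$, these are within $d^{-1+o(1)}$ of $\partial_E$ and $\partial_E^*$.
\end{lemma}

\begin{proof}
Each map is linear in the Gaussian input, so it has one part that raises the Hermite degree and one that lowers it. The operation $\ell_E$ adds two solid edges, and $r_E$ adds one dashed edge. By the normalization of $\M_\alpha$, the raising parts of $\delta_E$ and $\delta_E^*$ are exactly $\ell_E$ and $(\sqrt m/d)\,r_E$. The lowering part of each map is the adjoint of the raising part of the other. On coefficients, the lowering parts are thus $(\sqrt m/d)\,G^{-1}r_E^*G$ and $G^{-1}\ell_E^*G$. Apply Lemma~\ref{lem:gram}.
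\end{proof}

\subsection{The Threshold Constant and the Dual Witness}

\begin{definition}[States and the Threshold]\label{def:state}
A \emph{state} is a function $\varphi$ on rooted matrix shapes such that
\begin{enumerate}
\item $\varphi(\id)=1$, and $\varphi(\sigma\alpha\sigma')=\varphi(\alpha)$ for all permutations $\sigma,\sigma'$;
\item $\limsup_n\|\varphi_n\|^{1/n}\le1$;
\item $\ip{T_\rho(f^*f)}\varphi\ge0$ for all $f\in\cA$ and $\rho\in[0,1]$.
\end{enumerate}
It is a \emph{$\gamma$-state} if, in addition,
\begin{equation}\label{eq:rule}
\varphi(s_E\alpha)=-\sqrt\gamma\,\varphi(\alpha)\quad\text{for all $E$ and $\alpha$.}
\end{equation}
We define $\gamma_k=\sup\{\gamma>0:\text{a $\gamma$-state exists}\}$.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Let $\gamma>\gamma_k$, and let $\mathcal V$ be the real space of self-adjoint elements of $\pi\cA\pi$. Let $\mathcal Q\subset\mathcal V$ be the convex cone generated by
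\[
\pi\,T_\rho(f^*f)\,\pi\quad(f\in\cA,\ 0\le\rho\le1)
\qquad\text{and}\qquad
4K(n)\|g_n\|\,\pi+g_n\quad(g\in\mathcal V,\ n\ge0).
\]
Let $\mathcal J\subset\mathcal V$ consist of the elements $\pi(g+g^*)\pi$ with $g$ in the complex span of the vectors
\[
\partial_Er_Ee_\alpha=e_{s_E\alpha}+\sqrt\gamma\,e_\alpha .
\]

We claim that $-\pi\in\mathcal Q+\mathcal J$. Suppose not. By the second family of generators, for every $g\in\mathcal V$ there is $t$ with $t\pi-g\in\mathcal Q$. Hence
\[
g\mapsto\inf\{t:t\pi-g\in\mathcal Q+\mathcal J\}
\]
is a finite sublinear function that takes the value $1$ at $\pi$. The Hahn--Banach theorem gives a linear functional $\chi$ that is nonnegative on $\mathcal Q$, vanishes on $\mathcal J$, and has $\chi(\pi)=1$. Extend $\chi$ complex-linearly and put $\varphi(\alpha)=\overline{\chi(\pi e_\alpha\pi)}$. The first family of generators gives condition 3 of Definition~\ref{def:state}. The second gives $\|\varphi_n\|\le8K(n)$. Vanishing on $\mathcal J$ gives \eqref{eq:rule}. So $\varphi$ is a $\gamma$-state, contrary to $\gamma>\gamma_k$.

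We thus have an identity, independent of $d$,
\[
\pi(g+g^*)\pi=\pi+q,\qquad g=\sum_E\partial_Eu_E,
\]
with $q\in\mathcal Q$ and finitely supported $u_E$. Let $X=\sum_E\delta_E\M(u_E)$ and $Z=\pi(X+X^*)\pi$. Then $Z=\pi(\sum_iA_i\otimes Y_i)\pi$ for Hermitian matrices $Y_i$ whose entries are polynomials of bounded degree.

By Lemma~\ref{lem:transfer} and Corollary~\ref{cor:norm}, with high probability $Z=\pi+\M(q)+o_d(1)$ in spectral norm. By Lemma~\ref{lem:noise} and Corollary~\ref{cor:norm}, with high probability $\M(q)\succeq-o_d(1)\pi$. Hence $Z\succeq(1-o_d(1))\pi$, and $Z$ is a certificate.
\end{proof}

\section{Correction Primitive for the Linear Constraints}\label{sec:correction}

For $k\ge2$ the map $\delta$ has a large kernel, coming from the relations $\delta_E\delta_{E'}=\delta_{E'}\delta_E$ for disjoint pairs. We account for these before inverting. Fix a total order on pairs. Define
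\[
\tilde\delta:\bigoplus_{E'<E\text{ disjoint}}V_{\{E',E\}}\to\bigoplus_EV_{\{E\}}
\]
by sending $u\in V_{\{E',E\}}$ to $\delta_{E'}u$ in slot $E$ and $-\delta_Eu$ in slot $E'$. Then $\delta\tilde\delta=0$. Define $\partial$ and $\tilde\partial$ in the same way from the $\partial_E$. Lemmas~\ref{lem:gram} and~\ref{lem:transfer} give $\partial\tilde\partial=0$. Put
\[
\Delta=\delta^*\delta+\tilde\delta\tilde\delta^*,\qquad
\Delta_\infty=\partial^*\partial+\tilde\partial\tilde\partial^*.
\]

\subsection{A Spectral Gap in the Limit}

Consider words whose letters are pairs. Two words are \emph{equivalent} if they are related by exchanges of adjacent disjoint letters. Let $W_t$ be the number of classes of words of length $t$. The Cartier--Foata identity \cite{CF69} says that $\sum_tW_t\gamma^t$ is the reciprocal of $\sum_F(-\gamma)^{|F|}$, where $F$ runs over sets of mutually disjoint letters. By \eqref{eq:mu},
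\begin{equation}\label{eq:CF}
\sum_{t\ge0}W_t\gamma^t=\frac1{\mu_k(\gamma)} .
\end{equation}
The Laguerre zeros are positive, so this series has radius of convergence $\theta_k$ and tends to infinity as $\gamma\uparrow\theta_k$.

A pair $(a,b)$ is \emph{exposed} in a shape if a line with exactly one vertex runs from left port $a$ to right port $b$. The shapes in which $E$ is exposed are precisely those in the image of $\ell_E$.

Let $F$ contain at most one pair, and let $\mathcal E$ be a set of pairs disjoint from it. Define the \emph{peeling map}
\[
H:\cH_F\to\bigoplus_{E\in\mathcal E}\cH_{F\cup\{E\}}
\]
as follows. It sends $e_\alpha$ to $\ell_E^*e_\alpha$ in slot $E$, where $E$ is the least pair of $\mathcal E$ exposed in $\alpha$. If there is no such pair, $He_\alpha=0$. Let $P$ be the projection onto shapes with no exposed pair in $\mathcal E$. In the opposite direction, put $\ell=\sum_{E\in\mathcal E}\ell_E$ and $r^*=\sum_{E\in\mathcal E}r_E^*$. Then $\|H\|\le1$ and $P+\ell H=1$.

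\begin{lemma}[Repeated Peeling]\label{lem:peel}
With any spectator ports, $\|(r^*H)^t\|^2\le W_t$. Hence, for $\gamma<\theta_k$, both $1+\sqrt\gamma\,r^*H$ and $1+\sqrt\gamma\,Hr^*$ have bounded inverses.
\end{lemma}

\begin{proof}
The map $r^*H$ sends each basis vector to zero or to a basis vector of the same norm. A step at $E$ deletes the vertex on the exposed line. It then opens the dashed partner of that vertex into the two ports of $E$. Suppose $t$ steps succeed, using the pairs $E_1,\dots,E_t$. This word and the final shape determine the initial shape.

A step at $E$ cannot expose a new pair disjoint from $E$, since every line that it creates ends at a port of $E$. Therefore, if $j<s$ and $E_s$ is disjoint from $E_j,\dots,E_{s-1}$, then $E_s$ was already exposed at step $j$. The choice of the least pair gives $E_j<E_s$. No letter can thus be moved to an earlier position held by a larger letter, so the word is lexicographically least in its class.

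Each basis vector therefore has at most $W_t$ preimages, which proves the norm bound. By \eqref{eq:CF}, the Neumann series for the first inverse converges. For the second, use $(Hr^*)^t=H(r^*H)^{t-1}r^*$.
\end{proof}

\begin{proposition}[Gap in the Limit]\label{prop:gap}
If $\gamma<\theta_k$, there are constants $0<c_0<b$ such that $c_0\preceq\Delta_\infty\preceq b$, with any spectator ports.
\end{proposition}

\begin{proof}
The upper bound is immediate. Call $w=(w_E)_E$ \emph{reduced} if each $w_E$ is supported on shapes with no exposed pair $E'<E$ disjoint from $E$.

First we show that every $w$ can be written as $\tilde\partial u+w'$, with $w'$ reduced and $\|u\|\le C\|w\|$. Process the slots from largest to smallest. At slot $E$, use Lemma~\ref{lem:peel} with $F=\{E\}$ and with $\mathcal E$ the smaller pairs disjoint from $E$. For $g=(1+\sqrt\gamma\,r^*H)^{-1}w_E$ we have
\[
w_E=Pg+(\ell+\sqrt\gamma\,r^*)Hg .
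\]
Subtracting $\tilde\partial Hg$ replaces $w_E$ by $Pg$ and otherwise changes only smaller slots. After $k^2$ such bounded steps, the vector is reduced.

Next take $F=\emptyset$ and let $\mathcal E$ contain all pairs. The exposed pairs of $\ell_E\alpha$ are $E$ and the exposed pairs of $\alpha$. So $H\ell w'=w'$ for reduced $w'$, and
\[
H\partial w'=(1+\sqrt\gamma\,Hr^*)w' .
\]
Lemma~\ref{lem:peel} gives $\|w'\|\le C\|\partial w'\|=C\|\partial w\|$. Finally,
\[
\|w\|^2=\ip{\tilde\partial^*w}u+\ip w{w'}\le C\|w\|\big(\|\tilde\partial^*w\|+\|\partial w\|\big),
\]
which is the lower bound.
\end{proof}

\subsection{Exact Correction in Finite Dimension}

Let $\Pi$ be the orthogonal projection onto the image of $\delta$.

\begin{proposition}[Exact Correction]\label{prop:correction}
Let $\gamma<\theta_k$. There are events $\Omega_d$ of probability $1-o_d(1)$ with the following property. Let $y$ be a function on rooted matrix shapes that satisfies \eqref{eq:rule} and has $\|y_n\|=O(\kappa^n)$ for some $\kappa<1$. Put $y_{\le J}=\sum_{n\le J}y_n$. Then
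\[
\lim_{J\to\infty}\ \limsup_{d\to\infty}\ \E\big[\mathbf 1_{\Omega_d}\spn{\Pi\,\M(y_{\le J})}\big]=0 .
\]
\end{proposition}

\begin{proof}
Put $U=1-\Delta/b$ and $t_0=\lceil\log^2d\rceil$. Choose $1-c_0/b<\kappa_1<\kappa_2<1$. The operator $\Delta_\infty$ commutes with $R^{\fl}$. By Lemma~\ref{lem:transfer} and Proposition~\ref{prop:gap}, for large $d$ the action of $U$ on coefficient vectors of size at most $L-2$ contracts $\|\cdot\|_R$ by the factor $\kappa_1$. It raises size by at most two.

\emph{The gap for $\Delta$.} View the identity map of $V_{\{E\}}$ as a tensor, with the ports of its source as spectators. It is a multiple of the tensor of a shape of size zero. Apply $U$ to it $t_0$ times and sum over $E$. With Lemma~\ref{lem:gram}, this gives
\[
\E\|U^{t_0}\|_F^2\le d^{O(1)}\kappa_1^{2t_0}.
\]
Since $U$ is self-adjoint, the event $\Omega_d=\{\spn U\le\kappa_2\}$ has probability $1-o_d(1)$.

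On this event $\Delta$ is invertible. It commutes with $\tilde\delta\tilde\delta^*$, and $\tilde\delta^*\delta^*=0$. Hence $\delta^*\delta\Delta^{-1}\delta^*=\delta^*$, and
\begin{equation}\label{eq:neumann}
\Pi=\delta\Delta^{-1}\delta^*=\frac1b\sum_{t\ge0}\delta U^t\delta^* .
\end{equation}

\emph{The residual.} Without spectators, every shape for $\cH_{\{E\}}$ equals $r_E\alpha$ for a unique $\alpha$. We have $(\partial_E^*y)(r_E\alpha)=y(s_E\alpha)+\sqrt\gamma\,y(\alpha)=0$. So $\partial^*y=0$, and $\|\partial^*y_{\le J}\|=O(\kappa^J)$. By Lemma~\ref{lem:transfer}, the coefficient vector of $\delta^*\M(y_{\le J})$ has $\|\cdot\|_R$-norm $O(\kappa^J)+o_d(1)$.

\emph{Summing the series.} Apply \eqref{eq:neumann} to $\M(y_{\le J})$. For $t\le t_0$, the $t$-th term has size at most $J+2t+2\le3\log^2d$. Its coefficient vector has $\|\cdot\|_R$-norm at most $\kappa_1^t(O(\kappa^J)+o_d(1))$. By Corollary~\ref{cor:norm}, the expected spectral norms of these terms add up to at most
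\[
\big(O(\kappa^J)+o_d(1)\big)\sum_{t\ge0}\kappa_1^t(J+2t+3)^{3k/2+1}.
\]
On $\Omega_d$ the map $\delta$ has bounded norm, so the remaining terms have total Frobenius norm $O(\kappa_2^{t_0})\|\M(y_{\le J})\|_F$. The expectation of this is $O(\kappa_2^{t_0}d^{k/2})=o_d(1)$. Let $d\to\infty$ and then $J\to\infty$.
\end{proof}

\section{Analysis of the Threshold Constant}\label{sec:constant}

This section proves Theorem~\ref{thm:location}. The $k$ Laguerre zeros add up to $k^2$, so $\theta_k\le1/k$.

\subsection{Positivity Beats Dimension Counting}

Call a matrix shape \emph{flat} if it is connected and each of its lines has exactly one vertex.

\begin{lemma}[Mass on Flat Shapes]\label{lem:flat}
Every state satisfies $\sum_{\alpha\text{ flat}}|\varphi(\alpha)|^2\le8\,k!$.
\end{lemma}

\begin{proof}
Suppose $\alpha=\xi\eta$ is flat. The cut edges lie on lines, so each of them ends at a port. Thus no edge joins a vertex of $\xi$ to a vertex of $\eta$. By connectedness, one factor is a permutation and the other is flat.

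Any shape has at most $2\,k!$ factorizations in which a specified factor is a permutation or is flat. If $f$ is supported on flat shapes, the last step in the proof of Lemma~\ref{lem:triple} therefore gives $\|f\|_{\cM}\le\sqrt{8\,k!}\,\|f\|$.

For $0\le\rho<1$, the series $T_\rho\varphi$ converges in $\cM$ by \eqref{eq:haagerup}. Condition 3 of Definition~\ref{def:state} says that $\tau(g\,(T_\rho\varphi)\,g^*)\ge0$ for all $g\in\cA$. So $T_\rho\varphi$ is a positive operator of trace one. Hence $|\ip f{T_\rho\varphi}|\le\|f\|_{\cM}$. Let $\rho\to1$ and optimize over $f$.
\end{proof}

\begin{proposition}\label{prop:upper}
We have $\gamma_k<\theta_k$.
\end{proposition}

\begin{proof}
For a word $u=E_1\cdots E_t$, let $\alpha_u=s_{E_1}\cdots s_{E_t}\id$. A $\gamma$-state has $|\varphi(\alpha_u)|^2=\gamma^t$. Call $u$ \emph{grounded} if every letter $(a,b)$ with $a\ne b$ has a letter $(a,a)$ somewhere to its right. This property is preserved by equivalence and by deleting the first letter.

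We claim that, for grounded $u$, the exposed pairs of $\alpha_u$ are the possible first letters of words equivalent to $u$. Let $u=Eu'$ with $E=(a,b)$. The operation $s_E$ exposes $E$. It also acts on the line leaving left port $a$ and the line entering right port $b$, and on no other line. If these two lines coincide, it closes them into a cycle. Otherwise it joins them through a new vertex.

In the second case, the line leaving $a$ already has a vertex. Indeed, if it had none, it would be an untouched line of $\id$. Groundedness would then force $b=a$, and the two lines would coincide. So the joined line has at least two vertices. The exposed pairs of $\alpha_u$ are thus $E$ and the exposed pairs of $\alpha_{u'}$ disjoint from $E$. Possible first letters obey the same recursion, which proves the claim.

Since each $s_E$ is injective, induction on the length shows that inequivalent grounded words give different shapes.

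Let $u_0=(1,1)(2,2)\cdots(k,k)$ and $u_1=(1,2)\cdots(1,k)$. For any word $w$, the word $u=u_0u_1wu_0$ is grounded, and inequivalent $w$ give inequivalent $u$. All pairs $(a,a)$ are exposed in $\alpha_u$. Each $s_E$ merges the components of the two ports of $E$, so $u_1$ makes $\alpha_u$ connected. Hence $\alpha_u$ is flat. If a $\gamma$-state exists, Lemma~\ref{lem:flat} gives
\[
\gamma^{3k-1}\sum_{t\ge0}W_t\gamma^t\le8\,k! .
\]
By \eqref{eq:CF}, the left side increases to infinity as $\gamma\uparrow\theta_k$.
\end{proof}

\subsection{A State Supported on Shapes of Bounded Width}

The function $(-\sqrt\gamma)^{|\alpha|/2}$ satisfies \eqref{eq:rule}, but there are too many shapes for it to meet the growth condition. We restrict it to a smaller family.

For a rooted matrix shape $\alpha$, let $\Gamma(\alpha)$ be the graph whose nodes are the solid edges of $\alpha$. It has one clique on the edges that touch ports. For each dashed edge, it has a clique on the solid edges that touch either endpoint. Let $\cC$ be the set of $\alpha$ for which $\Gamma(\alpha)$ has a tree decomposition with bags of size at most $4k$. It contains the permutations and is closed under $\alpha\mapsto\alpha^*$.

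\begin{lemma}[Closure]\label{lem:closure}
For rooted matrix shapes, $\xi\eta\in\cC$ if and only if $\xi,\eta\in\cC$. Also, $s_E\alpha\in\cC$ if and only if $\alpha\in\cC$.
\end{lemma}

\begin{proof}
Every clique lies in some bag. Given decompositions for $\xi$ and $\eta$, join the bags containing their port cliques to a new bag. The new bag holds the at most $3k$ left, middle and right edges. This is a decomposition for $\xi\eta$. Conversely, in $\Gamma(\xi\eta)$ contract each middle edge together with all later edges on its line. This shows that $\Gamma(\xi)$ is a minor, and the same holds for $\Gamma(\eta)$ by symmetry. Treewidth does not increase under minors.

The shape $s_E\alpha$ has two new solid edges. Adding one bag, containing these and the old port edges, extends a decomposition for $\alpha$. Conversely, contracting each new edge with the edge that previously met the same port recovers $\Gamma(\alpha)$.
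\end{proof}

\begin{lemma}[Shape Count]\label{lem:count}
For an absolute constant $C_0$, at most $(C_0k)^{j+k}$ shapes in $\cC$ have size $2j$.
\end{lemma}

\begin{proof}
All constants in this proof are absolute. Root a tree decomposition at a bag containing the port clique. Attach each of the $j$ dashed edges as a marked leaf to a bag containing its clique. Duplicate bags to make the tree binary. Place the ports at the root, and route each solid edge along the tree path between its ends. Each tree edge then carries at most $4k$ solid edges.

Cut the tree into $Q=O(j/k+1)$ pieces, each containing at most $2k$ marked leaves and meeting at most three cuts. To do so, first repeatedly cut off a lowest subtree with at least $k$ marked leaves. Then isolate each branch point of the subtree spanned by these cuts and the root.

Record the rooted tree of pieces, the number $j_P$ of dashed edges in each piece $P$, and the number $n_e\le4k$ of solid edges crossing each cut $e$. There are $e^{O(j+k)}$ such records, and $n=\sum_en_e=O(j+k)$.

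Now orient the dashed edges, number them within each piece, and number the crossings at each cut. The shape is determined by a perfect matching, in each piece, of at most $8k+12k+2k$ ends. These matchings have $2j+k+n$ edges in total. So each record admits at most $(22k)^{2j+k+n}$ descriptions.

A rooted shape has no nontrivial automorphism. Each shape with a given record therefore has at least $\prod_Pj_P!\prod_en_e!$ descriptions. Since $t!\ge k^te^{-k}$, this product is at least $k^{j+n}e^{-2kQ}$. The number of shapes is at most $e^{O(j+k)}k^{j+k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:location}]
Only the lower bound remains. Let $\gamma=1/(C_0k)$ and
\[
\varphi(\alpha)=(-\sqrt\gamma)^{|\alpha|/2}\,\mathbf 1_{\alpha\in\cC}.
\]
Matrix shapes have even size, so $\varphi$ is real. Lemma~\ref{lem:closure} gives \eqref{eq:rule} and invariance under permutations. Lemma~\ref{lem:count} shows that $\|\varphi_n\|$ is bounded.

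For $\rho\in[0,1]$, the function $y=T_\rho\varphi$ satisfies $y(\xi\zeta)=y(\xi)y(\zeta)$ by Lemma~\ref{lem:closure}, and $y(\xi^*)=y(\xi)$. The product rule \eqref{eq:product} then gives
\[
\ip{f^*f}y=\frac1{k!}\sum_\eta\Big|\sum_\zeta f(\eta\zeta)\,y(\zeta)\Big|^2\ge0 .
\]
So $\varphi$ is a $\gamma$-state, and $\gamma_k\ge1/(C_0k)$.
\end{proof}

\section{Feasibility below the Threshold}\label{sec:feasible}

Two positive operators can be orthogonal. The last ingredient shows that any amount of noise prevents this for states.

\begin{lemma}[Strict Overlap]\label{lem:overlap}
For any states $\varphi,\psi$ and any $0\le\rho<1$, we have $\ip{T_\rho\varphi}\psi>0$.
\end{lemma}

\begin{proof}
We work in the algebra $\pi\cM\pi$, whose unit is $\pi$. By \eqref{eq:haagerup}, $a(w)=T_w\varphi$ is an analytic function from the unit disc to this algebra. Its value $a(0)=k!\,\pi$ is invertible. As in the proof of Lemma~\ref{lem:flat}, $a(s)\succeq0$ for $s\in[0,1)$.

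The function $v(w)=\tau(\log|a(w)|)$ is subharmonic, by the argument of Brown \cite{Bro86}. Indeed, it is the decreasing limit of $\frac12\tau\log(\epsilon+a^*a)$ as $\epsilon\downarrow0$, and
\[
\frac{\partial^2}{\partial w\,\partial\bar w}\,\tau\log(\epsilon+a^*a)
=\epsilon\,\tau\big((\epsilon+aa^*)^{-1}a'(\epsilon+a^*a)^{-1}a'^*\big)\ge0 .
\]
Since $v(0)$ is finite, the set $\{v=-\infty\}$ is polar and contains no interval \cite{Ran95}. Choose $s\in(\rho,1)$ with $v(s)>-\infty$. Then $a(s)$ has trivial kernel on the range of $\pi$.

The operator $h=T_{\rho/s}\psi\in\pi\cM\pi$ is positive and nonzero. So $a(s)^{1/2}h^{1/2}\ne0$. Since $\tau$ is faithful, $\ip{T_\rho\varphi}\psi=\tau(a(s)h)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Let $0<\gamma<\gamma_k$. Choose a $\gamma'$-state $\varphi$ with $\gamma'>\gamma$. Put $\rho=(\gamma/\gamma')^{1/4}$ and $y=T_\rho\varphi$. Since $s_E$ adds two vertices, $y$ satisfies \eqref{eq:rule} with parameter $\gamma$. The norms $\|y_n\|$ decay exponentially. By Proposition~\ref{prop:upper} we have $\gamma<\theta_k$, so Proposition~\ref{prop:correction} applies to $y$.

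Suppose the theorem fails. Let $\mathcal B_d$ be the event that $\Omega_d$ holds and a certificate exists. Then $\Pr[\mathcal B_d]\ge p_0>0$ along a sequence of dimensions. On $\mathcal B_d$, choose a certificate $Z$ measurably, for example by taking the first valid multipliers from a countable dense list. Normalize it so that $\Tr Z=1$.

For fixed $f\in\cA$, Corollary~\ref{cor:norm} gives
\[
\big|\E[\Tr(\M(f_n)^*Z)\mid\mathcal B_d]\big|\le4K(n)\|f_n\|/p_0 .
\]
After passing to a subsequence, the limits
\[
\psi(\alpha)=\lim_d\E[\Tr(\M_\alpha^*Z)\mid\mathcal B_d]
\]
therefore exist for all rooted matrix shapes, and $\|\psi_n\|\le4K(n)/p_0$. The identities $Z=\pi Z\pi$ and $\Tr Z=1$ give condition 1 of Definition~\ref{def:state}. Positivity of $Z$ and Lemma~\ref{lem:noise} give condition 3. So $\psi$ is a state.

The certificate lies in the image of $\delta$. For every matrix $X$ we thus have
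\[
|\Tr(X^*Z)|=|\Tr((\Pi X)^*Z)|\le\spn{\Pi X}.
\]
Taking $X=\M(y_{\le J})$ gives
\[
|\ip{y_{\le J}}\psi|\le\frac1{p_0}\limsup_{d\to\infty}\E\big[\mathbf 1_{\Omega_d}\spn{\Pi\,\M(y_{\le J})}\big].
\]
By Proposition~\ref{prop:correction}, the right side tends to zero as $J\to\infty$. Hence $\ip{T_\rho\varphi}\psi=0$, contradicting Lemma~\ref{lem:overlap}.
\end{proof}

\end{document}
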